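# A short proof of a corrected privacy guarantee for AByzDPFL

Claude

*Autonomous unpublished manuscript*

**Abstract.** AByzDPFL is a federated learning method that selects coordinates with Laplace noise and updates them with Gaussian noise. Its privacy theorem relies on two results with long proofs, and we show that it is false as printed. We give a short, self-contained proof of a corrected theorem, assuming a bound on the number of selection calls per round. One pointwise inequality between densities handles selection, and one differential inequality handles the sampled Gaussian. In the accounting model of the original proof, we obtain the printed guarantee at the printed noise level under one explicit side condition. That condition holds whenever the original calculation is valid at that noise level. For a server that sees who participates, we prove the guarantee at a larger noise level, whose leading constant is optimal for one full-batch step per round.

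**Keywords:** federated learning, differential privacy, Rényi divergence, top-$k$ selection, sampled Gaussian mechanism

## 1 Introduction

In federated learning, clients train a common model by exchanging updates instead of records. The updates can still reveal the records, and some clients may be malicious. Wang et al. [1] designed AByzDPFL against both threats. Each client privately selects important coordinates and perturbs only those, and the server filters the uploads before averaging them.

We take the main theorem of [1] to be its privacy guarantee, Theorem 3. Its separate convergence bound, Theorem 4, is not treated here. Theorem 3 asserts $(T\epsilon_1+\epsilon_2,\,T\delta_1+\delta_2)$-differential privacy after $T$ rounds at a specified Gaussian noise level $\sigma_0$.

There are two obstacles to a simple proof. (1) The work lies in two quoted theorems, on one-shot Laplace selection [2] and on the sampled Gaussian mechanism [3], and each takes several pages to prove. (2) The statement omits hypotheses of the second theorem and is false without them. **It therefore cannot be proved exactly as printed.**

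This note proves a corrected statement without using either quoted theorem. Its contributions are as follows.

1. We prove a dimension-free Rényi bound for the set chosen by one-shot Laplace selection (Lemma 1).
2. We prove a closed-form Rényi bound for the sampled Gaussian, covering both directions and all orders $\alpha>1$ at once (Lemma 2).
3. Under assumption (A) on the selection calls, we deduce $(T\epsilon_1+\epsilon_2,\,\delta_1+\delta_2)$-privacy (Theorem 1). In the accounting model of [1], noise $\sigma_0$ suffices under a side condition that covers every case the original calculation justifies (Proposition 1). For the server's actual view, an explicit larger noise level suffices without that condition.
4. We show that some side condition is necessary, and that the server's view can require $\sqrt2-o(1)$ times the printed noise (Propositions 2 and 3).

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 proves the two lemmas, and Section 6 derives the guarantee. Section 7 gives the counterexamples and compares the proofs.

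## 2 Related work

**Private top-$k$ selection.** Dwork, Su and Zhang [4] and Qiao, Su and Zhang [2] showed that Laplace noise of order $\sqrt{k\log(d/\delta)}/\epsilon$ suffices to select $k$ of $d$ items. They also give a shift argument for pure privacy, which we reuse in the easy case of Lemma 1. Durfee and Rogers [5] obtain $\sqrt k$ scaling for Gumbel noise through an identity specific to that distribution. Shekelyan and Loukides [6] derive pure privacy from a Lipschitz condition on the noise distribution.

**Sampled Gaussian mechanisms.** We use the moment accounting of Abadi et al. [7] and Mironov [8]. Closed-form bounds on restricted parameter ranges are due to Bun et al. [9] and to Mironov, Talwar and Zhang [3], whose Theorem 11 is the closest result to our Lemma 2. A federated noise calibration proportional to $\sqrt{qT}$, for sampling rate $q$, appears in Wei et al. [10]. The mixture estimate that we use for visible participation is standard; see, for example, [11, Lemma 7.2].

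**Tools from probability.** The auxiliary distribution in Lemma 1 adapts the classical computation of Hellinger integrals from the intensities of counting processes [12, Chapter IV]. In Lemma 2 we differentiate a moment and then apply Hölder's inequality, as in classical moment bounds for stochastic integrals [13]. We use no theorem from these two sources, and we know of no earlier proofs of the two privacy bounds along these lines.

## 3 Theoretical foundations

### 3.1 Differential privacy

Two datasets are *neighbors* if one arises from the other by replacing one record. Let $P,Q$ be the output laws of a mechanism on an ordered pair of neighbors.

**Definition 1.** The mechanism is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon Q(O)+\delta$ for all such pairs and all events $O$.

The *privacy loss* is $Z=\log(dP/dQ)$. Splitting $O$ according to whether $Z\le\epsilon$ shows that it suffices to prove $P(Z>\epsilon)\le\delta$.

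### 3.2 Rényi differential privacy

**Definition 2.** For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha(dQ)^{1-\alpha}=\frac1{\alpha-1}\log\mathbb E_P\,e^{(\alpha-1)Z}.$$

It is at most $c$ if $P\le e^cQ$. By Jensen's inequality, post-processing cannot increase it.

For a transcript produced step by step, $Z$ is the sum of the conditional losses of the steps. Let $Z'$ be the sum over some of the steps, and suppose their conditional divergences of order $\alpha$ total at most $R$ on every run. Successive conditioning gives $\mathbb E_Pe^{(\alpha-1)Z'}\le e^{(\alpha-1)R}$, whatever other steps lie between them. By Markov's inequality,
$$\alpha=1+2L/\epsilon\ \text{ and }\ R\le\epsilon/2\quad\Longrightarrow\quad P(Z'>\epsilon)\le e^{-L}.\tag{1}$$

### 3.3 One-shot Laplace

**Definition 3.** Given scores $x\in\mathbb R^d$, one-shot Laplace selection adds independent noise of density $e^{-|y|/\lambda}/(2\lambda)$ to each score. It returns the set of indices of the $k$ largest results.

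## 4 Problem description

### 4.1 System model

In each of $T$ rounds, the server samples a fraction $q$ of the clients, uniformly and afresh. A sampled client has $n$ records and runs $E$ epochs. Each epoch partitions the record indices, independently of the data, into batches of size $B$.

For each batch, the client clips the individual gradients to norm $C$ and averages them. It selects coordinates in each layer by applying Definition 3 to Fisher scores. It then takes a gradient step on those coordinates, adding independent $\mathcal N(0,\sigma^2)$ noise to each selected gradient entry. The server averages the uploads that survive its filter, after clipping them to their median norm.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $(\epsilon_1,\delta_1)$, $(\epsilon_2,\delta_2)$ | Selection and update budgets, with $\epsilon_j>0$ and $0<\delta_j<1$ |
| $L_j$ | $\log(1/\delta_j)$ |
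| $\Delta_F$ | Bound on the change of any one score between neighbors |
| $\Delta=2C/n$ | Sensitivity of the full-batch clipped gradient |
| $J$ | Bound on the number of selection calls per round that read the changed record |

We make the following assumption on selection.

**(A)** A call that selects $k$ indices uses $\lambda\ge8\Delta_F\sqrt{kL_1}/\epsilon_1$, and $J\le\min\{T,\,2L_1/\epsilon_1\}$.

The analysis in [1] uses a larger $\lambda$, counts one call per round, and quotes a selection theorem requiring $\epsilon_1\le0.2$ and $\delta_1\le0.05$. These conditions imply (A). If every layer makes its own call on every batch, $J$ is $E$ times the number of layers.

### 4.2 Threat model

Fix an honest client whose record changes. We distinguish two descriptions of what is observed.

**Model S (the accounting model of [1]).** Each round reveals the selected sets and one vector. Given the history, the two laws of that vector are, in either order,
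$$\mathcal N(g,\sigma^2I)\quad\text{and}\quad(1-q)\,\mathcal N(g,\sigma^2I)+q\,\mathcal N(g+v,\sigma^2I),\qquad\|v\|\le\Delta.\tag{2}$$
Here $g$ and $v$ may depend on the history. This is the pair used in equation (18) of [1]. It is a modeling assumption, which counts one full-batch step per round and treats participation as hidden.

**Model V (visible participation).** The transcript lists the sampled clients, batch indices, selected sets and noisy gradients of the algorithm in Section 4.1. It therefore determines everything the server receives from the protected client.

In both models, the transcript may also contain steps whose law, given the history, does not depend on the changed record. Such steps have zero loss. In Model V they include the aggregation and all messages of other clients, honest or Byzantine.

### 4.3 Goal

Theorem 3 of [1] claims that, for $q$ below a fixed constant, the algorithm is $(T\epsilon_1+\epsilon_2,\,T\delta_1+\delta_2)$-DP whenever
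$$\sigma\ge\sigma_0:=\frac{\Delta\sqrt{qTL_2}}{\epsilon_2}.\tag{3}$$
The value of that constant plays no role below. Our goal is to prove this conclusion with the same $\sigma_0$ wherever the argument of [1] supports it, and to find a valid noise level for Model V.

## 5 Method

### 5.1 Coordinate selection

We bound the Rényi integrand by a constant times the density of a third top-$k$ experiment. That density integrates to one, so no concentration inequality is needed.

**Lemma 1.** Let $\|x-x'\|_\infty\le\Delta_F$, and let $P,Q$ be the laws of the sets selected from $x,x'$. Put $a=2\Delta_F/\lambda$. For every $\alpha>1$,
$$D_\alpha(P\|Q)\le2\alpha ka^2.$$

*Proof.* Rescale so that $\lambda=1$ and $\|x-x'\|_\infty\le a/2$.

Suppose first that $\alpha a\ge1/2$. If a noise vector $b$ selects the set $\mathcal K$ from $x$, then $b+a\mathbf 1_{\mathcal K}$ selects it from $x'$. This shift changes the noise density by a factor of at most $e^{ka}$. Hence $P\le e^{ka}Q$ and $D_\alpha\le ka\le2\alpha ka^2$.

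Now let $\alpha a<1/2$, and put $\theta=\alpha(\alpha-1)a^2<1/4$. Let $F_j,G_j$ be the distribution functions of the $j$th noisy score under $x,x'$. For the standard Laplace distribution function $F$, the ratio $F'/F$ equals $1$ for $y\le0$ and $1/(2e^y-1)$ for $y\ge0$. Its logarithm is therefore $2$-Lipschitz, so
$$G_j'/G_j=e^{s}\,F_j'/F_j\qquad\text{with }s=s_j(y)\in[-a,a].$$

Define $H_j=F_j^\alpha G_j^{1-\alpha}$. Differentiation gives
$$H_j'=\psi(s)\,(F_j')^\alpha(G_j')^{1-\alpha},\qquad\psi(s)=\alpha e^{(\alpha-1)s}-(\alpha-1)e^{\alpha s}.$$
We have $\psi(0)=1$. Since $e^{\alpha a}<2$, the mean value theorem gives, for $|s|\le a$,
$$|\psi'(s)|=\alpha(\alpha-1)\,|e^{(\alpha-1)s}-e^{\alpha s}|\le2\alpha(\alpha-1)|s|.$$
Thus $\psi(s)\ge1-\theta\ge e^{-2\theta}$, and
$$(F_j')^\alpha(G_j')^{1-\alpha}\le e^{2\theta}H_j'.\tag{4}$$
In particular, $H_j$ is increasing. It tends to $1$ at $+\infty$ and is a constant multiple of $e^y$ near $-\infty$, so it is a distribution function.

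For independent variables with distribution functions $F_j$, the top $k$ indices $j_1,\dots,j_k$ and their values $y_1>\dots>y_k$ have joint density
$$\pi_F=\prod_{i=1}^kF_{j_i}'(y_i)\prod_{j\notin\{j_1,\dots,j_k\}}F_j(y_k).$$
Define $\pi_G$ and $\pi_H$ in the same way. Apply (4) to the first $k$ factors and the definition of $H_j$ to the rest:
$$\pi_F^\alpha\,\pi_G^{1-\alpha}\le e^{2k\theta}\,\pi_H.$$
Summing over indices and integrating over values bounds the divergence by $2k\theta/(\alpha-1)=2\alpha ka^2$. Keeping only the set of indices is post-processing. ∎

### 5.2 Sampled Gaussian update

We differentiate the Rényi moment with respect to the squared signal-to-noise ratio and bound its logarithmic derivative.

**Lemma 2.** For all $0<q\le1$, $\sigma>0$ and $\alpha>1$, the two laws in (2) satisfy, in either order,
$$D_\alpha\le\frac{q^2}{2}\left(e^{\alpha\Delta^2/\sigma^2}-1\right).$$

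*Proof.* For a standard normal variable $\xi$ and $\tau\ge0$, put
$$X=e^{\sqrt\tau\,\xi-\tau/2},\qquad M=1-q+qX,\qquad A(\tau)=\mathbb EM^\beta.$$
Under the first law in (2), the likelihood ratio of the second to the first is distributed as $M$ with $\tau=\|v\|^2/\sigma^2$. The two divergences are therefore $\log A(\tau)/(\alpha-1)$, with $\beta=\alpha$ and $\beta=1-\alpha$. In both cases $\beta(\beta-1)=\alpha(\alpha-1)$.

Let $\phi(x)=(1-q+qx)^\beta$. Since $X$ has moments of all real orders, we may differentiate under the expectation for $\tau>0$. Gaussian integration by parts, $\mathbb E[\xi f(\xi)]=\mathbb Ef'(\xi)$, then gives
$$A'(\tau)=\tfrac12\,\mathbb E\big[X\phi'(X)(\xi/\sqrt\tau-1)\big]=\tfrac12\,\mathbb E\big[X^2\phi''(X)\big]=\tfrac12\alpha(\alpha-1)q^2\,\mathbb E\big[(X/M)^2M^\beta\big].$$

Put $p=\alpha+1>\max\{\beta,2\}$. Both $(X/M)^2$ and $M^{p-\beta}$ are nondecreasing functions of $X$. They are thus nonnegatively correlated under the probability measure with density $M^\beta/A$. This gives the first inequality below, and Hölder's inequality gives the second:
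$$\frac{\mathbb E[(X/M)^2M^\beta]}{\mathbb EM^\beta}\le\frac{\mathbb E[X^2M^{p-2}]}{\mathbb EM^p}\le\frac{\|X\|_p^2}{\|M\|_p^2}\le e^{\alpha\tau}.$$
The last step uses $\|X\|_p^2=e^{(p-1)\tau}$ and $\|M\|_p\ge\mathbb EM=1$.

Hence $(\log A)'\le\frac12\alpha(\alpha-1)q^2e^{\alpha\tau}$. Integrate from $A(0)=1$ and use $\|v\|\le\Delta$. ∎

## 6 Theoretical analysis

### 6.1 Privacy analysis

We derive the guarantee first and then record it as Theorem 1. Assume (A), and write $Z=Z_1+Z_2$, where $Z_1$ collects the selection losses and $Z_2$ the Gaussian losses.

*Proof of Theorem 1.* **Selection.** By Lemma 1, a call that reads the changed record has divergence at most $\alpha\epsilon_1^2/(8L_1)$. There are at most $TJ$ such calls. At $\alpha=1+2L_1/(T\epsilon_1)$, their total is at most
$$\frac{TJ\epsilon_1^2}{8L_1}+\frac{J\epsilon_1}{4}\le\frac{T\epsilon_1}{2}.$$
By (1), $P(Z_1>T\epsilon_1)\le\delta_1$.

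**Updates in Model S.** Take $\alpha=1+2L_2/\epsilon_2$ and $\sigma\ge\sigma_0$. Suppose that
$$q^2T(e^u-1)\le\epsilon_2,\qquad\text{where}\quad u:=\frac{\alpha\Delta^2}{\sigma_0^2}=\frac{\epsilon_2(2+\epsilon_2/L_2)}{qT}.\tag{5}$$
By Lemma 2, the $T$ divergences total at most $\epsilon_2/2$. By (1), $P(Z_2>\epsilon_2)\le\delta_2$.

**Updates in Model V.** Take the same $\alpha$, and suppose instead that
$$\sigma\ge\frac{2C}{B\epsilon_2}\sqrt{E\,(qT+L_2)(2L_2+\epsilon_2)}.\tag{6}$$
In each round the client takes part with probability $q$. If it does, the changed record enters $E$ Gaussian steps and shifts each mean by at most $2C/B$. A step with shift $v$ and loss $\ell$ has $\mathbb E_Pe^{(\alpha-1)\ell}=e^{\alpha(\alpha-1)\|v\|^2/(2\sigma^2)}$. Each round therefore contributes a factor of at most $1-q+qe^y$ to $\mathbb E_Pe^{(\alpha-1)Z_2}$, where
$$y=\frac{\alpha(\alpha-1)E(2C/B)^2}{2\sigma^2}\le\frac{L_2}{qT+L_2}.$$
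Since $e^y-1\le y/(1-y)\le L_2/(qT)$, the product over the rounds is at most $(1+L_2/T)^T\le e^{L_2}$. Markov's inequality gives $P(Z_2>\epsilon_2)\le e^{L_2-2L_2}=\delta_2$.

In either model, a union bound gives $P(Z>T\epsilon_1+\epsilon_2)\le\delta_1+\delta_2$. ∎

**Theorem 1 (privacy guarantee).** *Assume* (A). *The transcript of $T$ rounds is $(T\epsilon_1+\epsilon_2,\,\delta_1+\delta_2)$-DP, and hence $(T\epsilon_1+\epsilon_2,\,T\delta_1+\delta_2)$-DP, in each of the following cases:*

*(a) Model S, with $\sigma\ge\sigma_0$ and condition* (5);

*(b) Model V, with any $0<q\le1$ and $\sigma$ satisfying* (6).

Taking $T=J=1$ in the selection step also recovers the guarantee of [2] for the selected set. It replaces $\log(d/\delta_1)$ by $\log(1/\delta_1)$ and allows every $\epsilon_1\le2\log(1/\delta_1)$.

### 6.2 Range of validity

Put $r=\epsilon_2/L_2$. Condition (5) is equivalent to
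$$q(2+r)\,\frac{e^u-1}{u}\le1.\tag{7}$$
For example, it holds if $q\le1/5$ and $\epsilon_2\le\min\{L_2,\,qT/4\}$. In that case $u\le3/4$, and the left side is below $\frac35\cdot\frac32$.

We now check that (5) loses nothing that the original argument establishes. This comparison is not part of the proof of Theorem 1.

Let $z=\sigma_0/\Delta$. To certify the noise level $\sigma_0$, that argument applies [3, Theorem 11] at some order $\gamma>1$, composes $T$ times and converts to DP. Among other conditions, it therefore needs
$$z\ge4,\qquad\gamma\le\frac{z^2}{2}\log\Big(1+\frac1{q(\gamma-1)}\Big),\qquad\frac{2q^2T\gamma}{z^2}+\frac{L_2}{\gamma-1}\le\epsilon_2.\tag{8}$$

**Proposition 1.** *If some $\gamma>1$ satisfies* (8), *then* (5) *holds.*

*Proof.* Put $x=r(\gamma-1)$. The last inequality in (8) reads $2q(x+r)+1/x\le1$. Thus $x>1$, and since $2(x-1)\le x^2$,
$$2q(2+r)\le\frac{(x-1)(2+r)}{x(x+r)}\le1.$$
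If $u\le1$, the left side of (7) is therefore at most $(e-1)/2<1$.

If $u>1$, then $1+2/r=uz^2>16$, so $r<2/15$. Also, $x>1$ gives $uz^2=1+2/r\le2\gamma$. The middle inequality in (8) now yields $q(e^u-1)\le1/(\gamma-1)<r$. The left side of (7) is then at most $r(2+r)<1$. ∎

## 7 Evaluation

### 7.1 Setup of the examples

Both counterexamples run the algorithm of Section 4.1 with one layer of two coordinates, $E=1$, $B=n$ even, step size $1$ and initial model $0$. Records are signs $\zeta\in\{\pm1\}$, and the loss is $C\zeta w_1$.

The normalized Fisher scores are $(1,0)$ on every dataset, so we may take $\Delta_F=\lambda=0$. The sparsity schedule of [1] keeps at least one coordinate in every round $t<T$, and the first coordinate is then always selected.

In the dataset $D$, every client has equally many records of each sign, so all batch gradients vanish. In its neighbor $D'$, one record of client 1 changes from $-1$ to $+1$, so that client's gradient is $(\Delta,0)$.

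### 7.2 Necessity of a side condition

**Proposition 2.** *The claim in Section 4.3 fails for arbitrarily small $q$, even if only the final model is released.*

*Proof.* Take $N$ clients and
$$q=1/N,\qquad T=2,\qquad\epsilon_1=0.1,\qquad\epsilon_2=1,\qquad\delta_1=\delta_2=q^2.$$
Let $\sigma=\sigma_0=2\Delta\sqrt{q\log(1/q)}$. One client is sampled per round, so the aggregate is its upload. Let $O$ be the event that the final model has $|w_1|\ge\Delta$.

Under $D$, this coordinate is a centered Gaussian of variance at most $2\sigma_0^2$. Hence, as $N\to\infty$,
$$\Pr\nolimits_D(O)\le2\exp\Big(-\frac1{16q\log(1/q)}\Big)=o(q).$$

Under $D'$, client 1 is sampled in the first round with probability $q$. Given any such sampling outcome, $w_1$ is Gaussian with mean at most $-\Delta$. Thus $\Pr_{D'}(O)\ge q/2$.

The claim would give $q/2\le e^{1.2}\,o(q)+3q^2$, which is false for large $N$. ∎

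The successive global updates in this example have exactly the form (2). So (5) cannot simply be deleted from Theorem 1(a).

### 7.3 Necessity of more noise against the server

**Proposition 3.** *Fix a sampling fraction $q$ and $0<\kappa<\sqrt2$. Let $\epsilon_2=1$, $\epsilon_1=\delta_1=T^{-2}$ and $\sigma=\kappa\sigma_0$. If $\delta_2$ is small enough, then for all sufficiently large $T$ the server's view in Section 7.1 is not $(T\epsilon_1+\epsilon_2,\,T\delta_1+\delta_2)$-DP.*

*Proof.* Let $K$ count the rounds $t<T$ in which client 1 takes part. From the uploads, the server recovers the first entries of those $K$ noisy gradients. It adds them and divides by $\sigma\sqrt K$, using the value $0$ if $K=0$.

As $T\to\infty$, we have $K/T\to q$ in probability. The statistic therefore converges in law to $\mathcal N(0,1)$ under $D$ and to $\mathcal N(\mu,1)$ under $D'$, where $\mu=1/(\kappa\sqrt{L_2})$. Write $\bar\Phi$ for the standard normal tail. If privacy held for arbitrarily large $T$, we would have
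$$\bar\Phi(x-\mu)-e\,\bar\Phi(x)\le e^{-L_2}\qquad\text{for all }x.$$

Choose $c>1$ with $c\kappa<\sqrt2$, and put $x=c/\mu+\mu/2$. Beyond $x$, the likelihood ratio of the two normal laws is at least $e^c$. The left side is therefore at least
$$(1-e^{1-c})\,\bar\Phi(c/\mu)=\exp\big(-(c^2\kappa^2/2+o(1))L_2\big)\qquad(L_2\to\infty).$$
This exceeds $e^{-L_2}$ for large $L_2$, a contradiction. ∎

For $E=1$ and $B=n$, the noise level in (6) equals
$$\sigma_0\sqrt{\Big(1+\frac{L_2}{qT}\Big)\Big(2+\frac{\epsilon_2}{L_2}\Big)}.$$
This is $(\sqrt2+o(1))\sigma_0$ when $qT\gg L_2\gg\epsilon_2$, so its leading constant cannot be lowered.

### 7.4 Comparison of the proofs

**Table 2.** The work needed for each ingredient

| Ingredient | Proof relied on by [1] | This note |
|---|---|---|
| Selection | Conditioning on the $k$th noisy score, a coupling, two applications of Bennett's inequality, and numerical estimates [2] | The pointwise inequality (4), followed by integrating a density |
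| Sampled Gaussian | A separate theorem comparing the two directions, a split integral, and a tail estimate in three cases [3] | One differential inequality for both directions |

Both selection proofs also use the elementary shift argument. Lemma 2 can be weaker than the bound of [3] when $\alpha\Delta^2/\sigma^2$ is large, but Proposition 1 shows that this costs nothing for the calibration (3).

## 8 Conclusion

The privacy analysis of AByzDPFL reduces to two short Rényi estimates and Markov's inequality. Under (A), they give the printed guarantee in the original accounting model, throughout the range where the original calculation is valid. The unrestricted statement is false. Against a server that observes participation, the guarantee holds under (A) with the noise level (6).

## References

[1] Wang Y, Zhang Q, Qiu W, Chai Z, Gao S, Zhu J, Tong Y, Zheng Z. Adaptive Byzantine-robust differentially private federated learning (in Chinese). Scientia Sinica Informationis.

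[2] Qiao G, Su W J, Zhang L. Oneshot differentially private top-$k$ selection. ICML, 2021. arXiv:2105.08233.

[3] Mironov I, Talwar K, Zhang L. Rényi differential privacy of the sampled Gaussian mechanism. 2019. arXiv:1908.10530.

[4] Dwork C, Su W, Zhang L. Private false discovery rate control. 2015. arXiv:1511.03803.

[5] Durfee D, Rogers R. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019. arXiv:1905.04273.

[6] Shekelyan M, Loukides G. Differentially private top-$k$ selection via canonical Lipschitz mechanism. 2022. arXiv:2201.13376.

[7] Abadi M, Chu A, Goodfellow I, et al. Deep learning with differential privacy. ACM CCS, 2016.

[8] Mironov I. Rényi differential privacy. IEEE CSF, 2017. arXiv:1702.07476.

[9] Bun M, Dwork C, Rothblum G N, Steinke T. Composable and versatile privacy via truncated CDP. STOC, 2018.

[10] Wei K, Li J, Ding M, et al. User-level privacy-preserving federated learning: analysis and performance optimization. arXiv:2003.00229.

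[11] Sato T. Formalization of Rényi differential privacy in Isabelle/HOL (draft version). 2026. arXiv:2610.25636.

[12] Jacod J, Shiryaev A N. Limit Theorems for Stochastic Processes. 2nd ed. Springer, 2003.

[13] Zakai M. Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. Israel Journal of Mathematics, 1967, 5: 170–176.
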